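# Composition with Arbitrary Target Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arenas, Fagin and Nash identified the language of composition for schema mappings given by st-tgds, target egds and weakly acyclic target tgds. We determine the compositions that arise when weak acyclicity is dropped. All instances, including the intermediate ones, are finite. We show that these compositions are exactly the mappings specified by target tgds and egds together with an st-SO dependency that need not be safe and is interpreted over a finite universe. We also characterize them by closure properties. They are the recursively enumerable mappings that contain the empty pair, are closed under isomorphisms and finite direct products, and are monotone relative to their final target constraints.

Every such composition equals a composition of three mappings whose intermediate constraints are one tgd, chased in a single round, and one key. Hence the same class results if the intermediate tgds must be stratified, jointly acyclic or super-weakly acyclic. In contrast, the original theorem extends, with its original language, to a class of "ranked" sets of tgds that properly contains the weakly acyclic sets. Finally, consider a composition without final target constraints. We show that its solvability is decidable and its universal solutions are computable exactly when it has a logically equivalent two-step specification on which every fair, egd-first chase terminates.

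## 1. Introduction

A schema mapping states which instances of a target schema are acceptable for each instance of a source schema. When data passes through several schemas in turn, the overall effect is the composition of the individual mappings. A theory of schema mappings therefore has to say which language describes their compositions.

Two exact answers are well known. Fagin, Kolaitis, Popa and Tan [10] proved that second-order tgds describe the compositions of mappings given by source-to-target tuple-generating dependencies (st-tgds). Arenas, Fagin and Nash [1] treated *standard* mappings, which may also have target equality-generating dependencies (egds) and a weakly acyclic set of target tgds. They proved that the compositions of standard mappings are the mappings specified by a *source-to-target second-order dependency* (st-SO dependency) with target constraints of the same kind.

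How much of this depends on weak acyclicity? Many weaker conditions also ensure that the chase terminates, among them stratification [7], super-weak acyclicity [14] and joint acyclicity [12]. For query answering, several of them add no expressive power. Indeed, Zhang, Zhang and You [20] showed that tgds with a terminating Skolem chase can be replaced by weakly acyclic tgds with homomorphically equivalent output. We show that composition behaves differently. A single tgd whose chase stops after one round already leads outside the language of [1].

Our main result (Theorem 5.1) describes the compositions of mappings with *arbitrary* finite sets of target tgds and egds, in two ways. The first description is a language: delete the safety condition from st-SO dependencies, and let their functions act on a finite universe. The second uses only recursive enumerability, closure under direct products, and monotonicity relative to the final target constraints. These conditions are easily seen to be necessary, and we prove that they are sufficient.

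We then show that one tgd of the one-round kind and one key suffice as the intermediate constraints of any composition (Corollary 6.2). This determines the language of composition for each of the three termination conditions above.

The theorem of [1] also improves within its own language. Its hypothesis can be weakened from weakly acyclic to ranked sets of tgds (Theorem 5.5). In its converse, one key can replace the arbitrary egds used in [1] (Theorem 6.1).

Without acyclicity, universal solutions need not exist. For compositions without final target constraints, we show that whenever some algorithm decides solvability and produces universal solutions, so does the chase of a suitable specification of the same mapping (Theorem 7.1).

Apart from [1], the closest work is that of Nash, Bernstein and Melnik [17], who studied composition for dependencies that need not be source-to-target. The device of Skolemizing and replacing intermediate relations by equations comes from their work. It could also be used to pass from a composition to our language, and we claim little novelty for that direction. Characterizations by closure properties are known for classes of st-tgds [19] and for tgds without hidden relations [5]. With hidden relations, existential rules are known to be expressively complete for query answering [18, 21], including decidable query answering with a terminating chase [2]. Those results concern entailed queries, whereas a composition must reproduce the whole set of solutions. Our main tool is McKenzie's reduction of first-order sentences to identities, which he developed for the study of spectra [15].

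## 2. Preliminaries

A *schema* is a finite set of relation symbols of positive arity. An *instance* is a finite set of facts with values in a fixed countably infinite set. We write $\mathrm{dom}(I)$ for the set of values in $I$.

### 2.1. Dependencies and schema mappings

A *tgd* has the form $\varphi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)$, and an *egd* has the form $\varphi(\bar x)\to x_i=x_j$. Here $\varphi$ and $\psi$ are nonempty conjunctions of relational atoms without constants, and every member of $\bar x$ occurs in $\varphi$. A tgd is *full* if $\bar y$ is empty. A *key* consists of the egds saying that certain attributes of one relation determine the others.

A *mapping* from $\mathbf S$ to $\mathbf T$ is a set $\mathcal M$ of pairs $(I,J)$ of instances of these schemas. For such a pair, $J$ is a *solution* for $I$. It is *universal* if it maps into every solution for $I$ by a homomorphism that fixes $\mathrm{dom}(I)$ pointwise. The composition $\mathcal M\circ\mathcal M'$ contains $(I,J)$ if $(I,K)\in\mathcal M$ and $(K,J)\in\mathcal M'$ for some instance $K$.

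An *st-tgd* has its premise over $\mathbf S$ and its conclusion over $\mathbf T$. A *general mapping* is specified by finitely many st-tgds and a finite set of tgds and egds over $\mathbf T$, its *target constraints*.

A *position* is an attribute of a relation. The *frontier* of a tgd is the set of variables that occur on both of its sides. Given a set of tgds, draw an edge from each premise position of a frontier variable to each conclusion position of that variable. Draw also a special edge from it to each position of an existential variable of the same tgd. The set is *weakly acyclic* if no cycle contains a special edge [9]. A general mapping is *standard* if its target tgds are weakly acyclic.

### 2.2. Second-order dependencies

An *st-SO dependency* [1] is a sentence
$$\exists\bar f\ \bigwedge_{i=1}^n\forall\bar x_i\,(\varphi_i\to\psi_i),\tag{2.1}$$
where $\bar f$ lists function symbols, possibly of arity zero. Each $\varphi_i$ is a conjunction of source atoms over variables and equalities of terms. Each $\psi_i$ is a conjunction of target atoms over terms and equalities of terms. Every conjunct must be *safe*: it has a source atom, and each of its variables occurs in one. The functions act on an infinite universe containing the values of both instances.

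A mapping is *SO-standard* if it is specified by an st-SO dependency, target egds and weakly acyclic target tgds. Under an SO-standard mapping, every source instance that has a solution has a universal solution [1, Section 5].

We also use Fagin's theorem [8] in Skolemized form. Every isomorphism-closed class of finite structures in NP is the class of reducts of the finite models of a universal sentence with additional relation and function symbols.

### 2.3. Closure properties

The product $I_1\times I_2$ contains $R((a_1,b_1),\dots,(a_k,b_k))$ exactly when $R(\bar a)\in I_1$ and $R(\bar b)\in I_2$. Pairs are identified with values through a fixed injection. Let $\Sigma$ be a finite set of tgds and egds over $\mathbf T$. We call a mapping $\mathcal M$

- *enumerable* if it is recursively enumerable and closed under injective renaming of values;
- *product-closed* if $(I_1,J_1),(I_2,J_2)\in\mathcal M$ implies $(I_1\times I_2,J_1\times J_2)\in\mathcal M$, and $\mathcal M$ contains both $(\emptyset,\emptyset)$ and the empty product, in which every relation is $\{(c,\dots,c)\}$ for one value $c$;
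- *$\Sigma$-monotone* if all solutions satisfy $\Sigma$, and $(I,J)\in\mathcal M$ implies $(I',J')\in\mathcal M$ whenever $I'\subseteq I$, $J\subseteq J'$ and $J'\models\Sigma$.

## 3. A Negative Result: One Round of the Chase is Already Too Much

Call a tgd *inert* if, for some binary symbol $W$, the following hold.

- Its premise is a conjunction of atoms $W(x,x)$.
- Only existential variables occur in the $W$-atoms of its conclusion.
- None of these variables occupies both positions of $W$.

Applying an inert tgd never creates a new match of its premise. Its chase therefore ends after one round, in polynomial time, on every instance. For the same reason it is stratified [7]. It is jointly acyclic [12], since no existential variable reaches both positions of $W$. Hence it is also super-weakly acyclic [6].

**Example 3.1.** Let $\mathcal M_1$ have the st-tgd $P(x)\to W(x,x)$ and the inert target tgd
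$$W(x,x)\to\exists y\,\exists y'\,\bigl(W(y,y')\wedge F(x,y)\wedge F(x,y')\bigr).$$
Let $\mathcal M_2$ copy $F$ to $F'$ and make the first attribute of $F'$ a key. Let $\mathcal M_3$ copy $F'$ to $E$.

In the composition, the key forces $y=y'$. So every solution for $\{P(a)\}$ has an infinite $E$-walk from $a$. Conversely, a graph with such a walk has a subgraph containing $a$ in which each vertex has exactly one outgoing edge. Taking this subgraph for $F$ and $F'$, and the diagonal on its vertices for $W$, shows that the graph is a solution. $\Box$

**Proposition 3.2.** *The composition in Example 3.1 is not specified by an st-SO dependency, even with arbitrary source and target constraints.*

*Proof.* As in [1], we first dispose of the constraints. Every source instance has a solution, and every target instance is a solution for $\emptyset$. So the constraints could exclude nothing, and the mapping would be SO-standard.

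Then $\{P(a)\}$ would have a universal solution. Being finite, it contains a closed walk of some length $m\ge1$. It therefore has no homomorphism to the directed cycle of length $m+1$ through $a$, which is also a solution. $\Box$

## 4. Unrestricted st-SO Dependencies

**Definition 4.1.** An *unrestricted st-SO dependency* is a sentence $\sigma$ of the form (2.1) whose conjuncts need not be safe and may have empty premises. A pair $(I,J)$ satisfies $\sigma$ if either

- $I=\emptyset$, or
- there are a finite set $U\supseteq\mathrm{dom}(I)$ of values and functions $\bar f$ on $U$ for which all conjuncts hold, with variables ranging over $U$.

We call $\sigma$ *split* if each conjunct is either safe or has no source atom. $\Box$

If all conjuncts are safe, this agrees with the semantics of Section 2.2. Only the finitely many values of subterms at tuples from $\mathrm{dom}(I)$ then matter. So a witness can be cut down to a finite set containing them, or extended to an infinite set, with the other function values chosen arbitrarily.

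For instance, the composition in Example 3.1 is specified by
$$\exists f\,\exists g\,\exists h\,\Bigl[\forall x\bigl(P(x)\to g(x)=h(x)\bigr)\wedge\forall x\bigl(g(x)=h(x)\to g(f(x))=h(f(x))\wedge E(x,f(x))\bigr)\Bigr].$$

## 5. A Positive Result: Closure Properties Determine the Compositions

### 5.1. Arbitrary target constraints

**Theorem 5.1.** *Let $\mathcal M$ be a mapping from $\mathbf S$ to $\mathbf T$, and let $\Sigma$ be a finite set of tgds and egds over $\mathbf T$. The following are equivalent.*

1. *$\mathcal M$ is a composition of finitely many general mappings, the last of which has target constraints $\Sigma$.*
2. *$\mathcal M$ is specified by an unrestricted st-SO dependency together with $\Sigma$.*
3. *$\mathcal M$ is enumerable, product-closed and $\Sigma$-monotone.*

*The dependency in (2) can be taken to be split.*

**Example 5.2.** For unary $S$ and $T$, the pairs with $|T^J|^2\ge|S^I|^3$ satisfy (3) with $\Sigma=\emptyset$. So do the pairs in which the source graph is 3-colorable or the unary target relation is nonempty. Both mappings are therefore compositions of general mappings. $\Box$

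The proof needs two lemmas. A *coded sentence* is a universal sentence in a finite vocabulary of function symbols that includes constants $0$ and $1$, and that implies $0\ne1$. We represent a relation $R$ by a function $\chi_R$, required to take only the values $0$ and $1$, and we read $R(\bar t)$ as $\chi_R(\bar t)=1$.

The *switch* on a set is the function $s(x,y,u,v)$ that equals $u$ if $x=y$ and $v$ otherwise. An algebra is *indecomposable* if it has at least two elements and is not isomorphic to a product of two algebras that each have at least two. The next lemma is a form of McKenzie's reduction [15], and we include a proof.

**Lemma 5.3.** *For each coded sentence $\Phi$ there is a finite set $E_\Phi$ of identities, with one new symbol $s$, such that:*

1. *every model of $\Phi$, expanded by the switch, satisfies $E_\Phi$;*
2. *every indecomposable model of $E_\Phi$ is such an expansion.*

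*Consequently, every finite model of $E_\Phi$ is isomorphic to a finite, possibly empty, product of such expansions.*

*Proof.* Write $u*v$ for $s(x,y,u,v)$. Take the identities
$$s(x,x,u,v)=u,\qquad s(0,1,u,v)=v,\qquad x*y=y,$$
$$u*u=u,\qquad (u*v)*w=u*w=u*(v*w),$$
and, for every function symbol $g$ including $s$,
$$g(u_1,\dots,u_k)*g(v_1,\dots,v_k)=g(u_1*v_1,\dots,u_k*v_k).\tag{5.1}$$
Translate quantifier-free formulas into terms by
$$\|t=t'\|=s(t,t',1,0),\qquad\|\neg\alpha\|=s(\|\alpha\|,1,0,1),\qquad\|\alpha\wedge\beta\|=s(\|\alpha\|,1,\|\beta\|,0).$$
Add the identity $\|\alpha\|=1$, where $\Phi$ is $\forall\bar x\,\alpha$. When $s$ is the switch and $0\neq1$, this identity is equivalent to $\Phi$, and all the others hold. This proves (1).

Let $A$ be an indecomposable model. The first two identities give $0\ne1$, so it remains to show that $s$ is the switch. Fix $x\ne y$ in $A$. Define $u\mathrel\theta v$ by $u*v=v$, and $u\mathrel{\theta'}v$ by $u*v=u$.

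By the second line of identities, $u\mathrel\theta v$ holds exactly when $u*w=v*w$ for all $w$. Likewise, $u\mathrel{\theta'}v$ holds exactly when $w*u=w*v$ for all $w$. So both are equivalence relations, and by (5.1) they are congruences. Their intersection is equality, and $u\mathrel\theta(u*v)\mathrel{\theta'}v$ for all $u,v$. Hence $A\cong A/\theta\times A/\theta'$, and one of the two congruences is total.

Since $x\mathrel\theta y$ and $x\ne y$, the congruence $\theta'$ is not total. Thus $\theta$ is total, that is, $s(x,y,u,v)=v$ for all $u,v$. This proves (2). The last assertion follows by induction on size, because identities pass to direct factors. $\Box$

Suppose that an algebra $A$ has the functions $\chi_R$ for all $R\in\mathbf S\cup\mathbf T$. Let $I_A$ and $J_A$ be the instances of $\mathbf S$ and $\mathbf T$ defined by the equations $\chi_R(\bar a)=1$. The next lemma is the familiar padding argument, which goes back to Trakhtenbrot.

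**Lemma 5.4.** *For every enumerable $\mathcal M$ there is a coded sentence $\Phi$ such that $\mathcal M$ consists of the pairs $(I_A,J_A)$ for the finite models $A$ of $\Phi$ whose elements are values.*

*Proof.* Fix a machine that enumerates $\mathcal M$. Consider the finite structures $(A;I,J)$ with $|A|\ge2$ such that the machine lists a pair isomorphic to $(I,J)$ within $|A|$ steps. This class is in NP. Every pair in $\mathcal M$ occurs in it once $A$ is large enough, and no other pair occurs. Apply Fagin's theorem and code the relations by functions. $\Box$

*Proof of Theorem 5.1.* (1)⇒(3). We enumerate the composition by searching for the intermediate instances. Tgds and egds are preserved by renamings and products, and they hold in empty instances and in the empty product. Applying these facts to the intermediate instances as well shows that $\mathcal M$ is enumerable and product-closed. An st-tgd stays true when its source shrinks or its target grows, which gives $\Sigma$-monotonicity.

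(2)⇒(3). We enumerate $\mathcal M$ by searching for $U$ and the functions. Witnesses on $U_1$ and $U_2$ give a witness on $U_1\times U_2$, with functions acting coordinatewise. A one-element universe handles the empty product. A witness remains one when $I$ shrinks or $J$ grows.

(3)⇒(2). Take $\Phi$ from Lemma 5.4. Let $\sigma$ quantify all the symbols of $E_\Phi$. Its conjuncts are the identities in $E_\Phi$ together with
$$R(\bar x)\to\chi_R(\bar x)=1\quad(R\in\mathbf S),\qquad\qquad\chi_T(\bar x)=1\to T(\bar x)\quad(T\in\mathbf T).$$
This dependency is split. For nonempty $I$, it says that some finite model $A$ of $E_\Phi$ has $I\subseteq I_A$ and $J_A\subseteq J$. By Lemmas 5.3 and 5.4, every pair in $\mathcal M$ satisfies $\sigma$, and its target satisfies $\Sigma$ by assumption.

Conversely, let $(I,J)\models\sigma$ and $J\models\Sigma$. If $I=\emptyset$, apply monotonicity to $(\emptyset,\emptyset)$. Otherwise take $A$ as above. By Lemma 5.3, $A$ is isomorphic to a product of finitely many finite models $A_p$ of $\Phi$. So $(I_A,J_A)$ is isomorphic to the product of the pairs $(I_{A_p},J_{A_p})$, each of which is in $\mathcal M$. Hence $(I_A,J_A)\in\mathcal M$, and monotonicity gives $(I,J)\in\mathcal M$.

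Finally, a split dependency with $\Sigma$ specifies a composition as in (1). This is Theorem 6.1(a), whose proof does not use the present section. $\Box$

### 5.2. When safety can be kept

Given an assignment $\rho$ of natural numbers to positions, and a dependency, let $\rho(x)$ be the *least* number assigned to a premise position of $x$. A set of tgds is *ranked* if there is an assignment such that, in each tgd and for each frontier variable $x$:

- every conclusion position of $x$ has rank at least $\rho(x)$;
- every position of an existential variable has rank greater than $\rho(x)$.

This is the argument restriction of Lierler and Lifschitz [13], applied to Skolemized tgds. Weakly acyclic sets are ranked: give each position the largest number of special edges on a path ending there.

The tgd $R(x,y)\wedge P(y)\to\exists z\,R(y,z)$ is not weakly acyclic. It is ranked, with rank 1 for the second position of $R$ and rank 0 elsewhere.

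**Theorem 5.5.** *Let $\Sigma$ be a finite set of target tgds and egds. A mapping is specified by an st-SO dependency together with $\Sigma$ if and only if it is a composition $\mathcal M_1\circ\dots\circ\mathcal M_k$ of general mappings in which $\mathcal M_k$ has target constraints $\Sigma$ and each other $\mathcal M_i$ has a ranked set of target tgds.*

*Proof.* The "only if" direction follows from Theorem 6.1(b). For the other direction we adapt the encoding of [17, 1].

Take the schemas to be disjoint, and give the source positions rank 0. Shift the ranks in each intermediate schema so that they exceed all ranks in earlier schemas. Then every tgd with an intermediate conclusion obeys the rank conditions. Variables have depth 0, and $f(\bar t)$ has depth one more than the deepest member of $\bar t$, or depth 1 if $\bar t$ is empty.

Transform each dependency outside $\Sigma$ as follows.

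1. Replace each existential variable by a Skolem term in the frontier variables.
2. Replace each intermediate atom $R(\bar t)$ by $f_R(\bar t)=g_R(\bar t)$, with new symbols $f_R,g_R$.
3. In all possible ways, substitute for each universal variable $x$ a term of depth at most $\rho(x)$, built from Skolem symbols and distinct new variables.
4. In all possible ways, add one source atom for each variable, saying that it lies in $\mathrm{dom}(I)$, and one saying that $I\ne\emptyset$.

This produces finitely many safe conjuncts up to renaming, and hence an st-SO dependency $\sigma$. For $I=\emptyset$, both $\sigma$ with $\Sigma$ and the composition accept exactly the models of $\Sigma$. So assume $I\neq\emptyset$.

Given intermediate instances, interpret the Skolem symbols by witnesses for the tgds. Let $f_R$ and $g_R$ agree exactly on $R$. Then $\sigma$ holds.

Conversely, take a witness for $\sigma$. Let $U_i$ be the finite set of values of the terms of depth at most $i$ built from Skolem symbols and elements of $\mathrm{dom}(I)$. Put $\bar a$ in the intermediate relation $R$ if $f_R(\bar a)=g_R(\bar a)$ and each $a_j$ lies in $U_{\rho(R,j)}$.

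A match of any premise gives each variable $x$ a value in $U_{\rho(x)}$, so a conjunct of $\sigma$ applies to it. That conjunct supplies the required equalities or final target facts. The rank conditions put the entries of each required intermediate fact in the correct sets $U_i$. Thus all the dependencies outside $\Sigma$ hold. $\Box$

## 6. Collapsing Results: One Tgd and One Key Suffice

A general mapping is *inert* if its only target constraint is one inert tgd. It is *keyed* if its only target constraint is one key. A *selection* is a full st-tgd with one atom on each side.

**Theorem 6.1.** *Let $\mathcal M$ be specified by a split dependency $\sigma$ and a finite set $\Sigma$ of target tgds and egds.*

*(a) $\mathcal M=\mathcal M_1\circ\mathcal M_2\circ\mathcal M_3$, where $\mathcal M_1$ is inert, $\mathcal M_2$ is keyed, and $\mathcal M_3$ is specified by selections and $\Sigma$.*

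*(b) If $\sigma$ is an st-SO dependency, then $\mathcal M$ is the composition of a keyed mapping and a mapping specified by selections and $\Sigma$.*

We draw two consequences before giving the proof. The first is immediate from Theorems 5.1 and 6.1.

**Corollary 6.2.** *Every composition of general mappings has the form in Theorem 6.1(a), with the same final target constraints. Hence Theorem 5.1 remains true under any restriction on the intermediate target constraints that admits each single inert tgd and each single key. In particular, it remains true if the intermediate tgds must be stratified, jointly acyclic or super-weakly acyclic.*

**Corollary 6.3.** *There are three general mappings, each with a polynomial-time chase on all source instances, such that the existence of a solution under their composition is undecidable.*

*Proof.* Kolaitis, Panttaja and Tan [11] gave a fixed general mapping for which the existence of a finite solution is undecidable. Compose it with a mapping that has no dependencies, and apply Corollary 6.2 with $\Sigma=\emptyset$. $\Box$

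*Proof of Theorem 6.1.* We first simplify $\sigma$. Arrange that each conjunct has one atom as its conclusion and has at least one variable. In case (a), add $\forall x\,(x=x)$, so that some conjunct has no source atom.

Replace each constant symbol $c$ by $c(x)$, where $x$ is a variable of the conjunct. In case (a), add $\forall x\,\forall x'\,(c(x)=c(x'))$. In case (b), add instead all the safe conjuncts $R(\bar x)\wedge R'(\bar x')\to c(x_i)=c(x'_j)$.

Next consider a conjunct $\alpha\wedge\bar t=\bar t'\to u=u'$ with variables $\bar x$, where $\alpha$ consists of its source atoms. Using a new symbol $g$, replace it by
$$\alpha\to g(\bar x,\bar t)=u\qquad\text{and}\qquad\alpha\to g(\bar x,\bar t')=u'.$$
This is a known way of turning Horn clauses into equations; see [4]. The new conjuncts imply the old one. The old one says that the two prescriptions for $g$ do not conflict. So the meaning of $\sigma$ is unchanged.

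Every conjunct $\gamma$ now has one of the forms
$$\alpha\to g(t_1,\dots,t_k)=u,\qquad\qquad\alpha\wedge\varepsilon\to T(t_1,\dots,t_k),$$
where $\varepsilon$ is a conjunction of equalities. We may assume that $\sigma$ has a function symbol.

*The construction.* Let $r$ be the largest arity of a function symbol. Let $F$ have $r$ key attributes and one further attribute for each function symbol. Write $\langle f(z_1,\dots,z_k)=z\rangle$ for the $F$-atom with key $(z_1,\dots,z_k,z_k,\dots,z_k)$, with $z$ in attribute $f$, and with new existential variables elsewhere.

Fix $\gamma$. Put $y_x=x$ for each variable $x$. For each compound subterm $t$, take new existential variables $y_t$ and $y'_t$. Let $\delta_\gamma$ be the conjunction of the following atoms:

1. for each compound subterm $t=f(t_1,\dots,t_k)$, the three atoms
$$\langle f(y_{t_1},\dots,y_{t_k})=y_t\rangle,\qquad\langle f(y_{t_1},\dots,y_{t_k})=y'_t\rangle,\qquad W(y_t,y'_t);$$
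2. if the conclusion is $g(t_1,\dots,t_k)=u$, the atom $\langle g(y_{t_1},\dots,y_{t_k})=y_u\rangle$;
3. if the conclusion is relational, an atom $Q_\gamma(\bar y)$, where $\bar y$ lists $y_t$ for all subterms $t$, including the variables.

Define a general mapping $\mathcal N$ as follows. Its st-tgds are $R(\bar x)\to\bigwedge_iW(x_i,x_i)$ for each source symbol $R$, and $\alpha\to\exists\,\delta_\gamma$ for each safe $\gamma$. Here $\exists$ binds all existential variables. Its target constraints are the key of $F$ and, in case (a), the inert tgd
$$W(x_1,x_1)\wedge\dots\wedge W(x_p,x_p)\to\exists\bigwedge_\gamma\delta_\gamma .\tag{6.1}$$
In (6.1), $\gamma$ ranges over the conjuncts without source atoms, all written with variables among $x_1,\dots,x_p$.

Let $\mathcal N'$ have target constraints $\Sigma$. For each $\gamma$ with conclusion $T(t_1,\dots,t_k)$, it has the selection $Q_\gamma(\bar y)\to T(y_{t_1},\dots,y_{t_k})$, with $y_t$ and $y_{t'}$ identified for each equality $t=t'$ in $\varepsilon$.

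*Correctness.* We claim that $\mathcal M=\mathcal N\circ\mathcal N'$. For $I=\emptyset$, both accept exactly the models of $\Sigma$. Let $I\neq\emptyset$.

Given a witness $(U,\bar f)$ for $\sigma$, let $W$ be the diagonal of $U$. For each $\bar a\in U^r$, put in $F$ the tuple with key $\bar a$ whose attribute $f$ holds $f(a_1,\dots,a_k)$, where $k$ is the arity of $f$. Let $Q_\gamma$ list the values of the subterms of $\gamma$ under all assignments in $U$ that satisfy $\alpha$. This intermediate instance satisfies all the dependencies.

Conversely, given an intermediate instance, let $U=\{a: W(a,a)\}$. This set contains $\mathrm{dom}(I)$. Let $f(a_1,\dots,a_k)$ be attribute $f$ of the tuple with key $(a_1,\dots,a_k,a_k,\dots,a_k)$, if that value exists and lies in $U$. Otherwise choose it arbitrarily in $U$.

Take an assignment in $U$ that satisfies $\alpha$. Then $\delta_\gamma$ has witnesses. The key gives $y_t=y'_t$, so $y_t\in U$. By induction, $y_t$ is the value of $t$. For an equational conclusion, atom (2) and the key give $g(t_1,\dots,t_k)=u$. For a relational conclusion, atom (3) and $\mathcal N'$ give the target fact whenever $\varepsilon$ holds. This proves the claim, and with it (b).

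For (a), let $\mathcal M_1$ be $\mathcal N$ without its key. Let $\mathcal M_2$ copy all relations and impose the key on the copy. Let $\mathcal M_3$ be $\mathcal N'$ applied to the copy. The key and the selections remain true when the copy shrinks, so we may always take it to be an exact copy. Hence $\mathcal M_1\circ\mathcal M_2\circ\mathcal M_3=\mathcal N\circ\mathcal N'$. $\Box$

## 7. The Chase for Compositions

We use the chase of [9]. A step repairs a violated tgd by adding facts with new nulls, or repairs a violated egd by replacing the younger value by the older one. The chase fails if it must identify two values of $I$. A homomorphism into a solution that fixes $\mathrm{dom}(I)$ extends through every step. Hence failure means that there is no solution, and successful termination gives a universal solution.

A chase sequence is *fair* if no violation, followed through replacements, persists forever. It is *egd-first* if tgds are applied only when all egds hold.

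**Theorem 7.1.** *Let $\mathcal M$ be a composition of general mappings, the last of which has no target constraints. The following are equivalent.*

*(a) Some algorithm halts on every source instance $I$, returning a universal solution if $I$ has a solution and "none" otherwise.*

*(b) $\mathcal M=\mathcal M_1\circ\mathcal M_2$, where $\mathcal M_2$ is specified by full st-tgds, and $\mathcal M_1$ is a general mapping for which every fair, egd-first chase sequence on every source instance is finite.*

To obtain (a) from (b), chase with $\mathcal M_1$ and apply $\mathcal M_2$ to the result. A homomorphism between intermediate instances carries the facts required by the first to facts required by the second, so the output is universal.

For the converse, simulating the algorithm is not enough. The specification must accept every solution, and it must reject those homomorphic images of a universal solution that are not solutions. We arrange that identifications in the simulated output activate the construction of Theorem 5.1, which stays trivial in the chase.

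Assume (a). By Theorem 5.1, $\mathcal M$ is enumerable, product-closed and $\emptyset$-monotone. The next lemma runs the algorithm on all lists of source values, an idea used in [18, 2]. Its vocabulary includes $\mathbf S$, unary relations $X$ and $\mathit{Done}$, and each $T\in\mathbf T$ with an extra first argument. In a model, put $J_e=\{T(\bar u):T(e,\bar u)\}$.

**Lemma 7.2.** *Under these assumptions, there are a coded sentence $\Psi$ and terms $w_n(x_1,\dots,x_n)$ with the following properties.*

1. *In any model of $\Psi$, the subalgebra generated by $n$ elements of $X$ has size bounded by a function of $n$.*
2. *If $C\models\Psi$, $a_1,\dots,a_n\in X$ and $e=w_n(\bar a)$, then $\mathit{Done}(e)$ holds, and $J_e$ is a solution for the restriction of $I_C$ to $\{a_1,\dots,a_n\}$.*
3. *If $(I,J)\in\mathcal M$, then $\Psi$ has a finite model $C$ with $X=\mathrm{dom}(I)$ and $I_C=I$ such that, whenever $\mathit{Done}(e)$ holds, some function $h_e$ on $C$ fixes $X$ pointwise and maps $J_e$ into $J$.*

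*Proof.* Let $\tau(n)$ be the longest running time of the algorithm on instances with values in $\{1,\dots,n\}$.

A *stage* consists of a finite set $D$, a proper subset $X$, a source instance over $X$, a target instance over $D$, and a flag. Put $m=|D\setminus X|$. We require that, for some numbering of $X$ by $1,\dots,|X|$, one of the following holds.

- The flag is off, and the algorithm does not halt on the source instance within $m$ steps.
- The flag is on, and the algorithm returns a solution within $m$ steps. The target instance is that solution, with its new values renamed injectively into $D\setminus X$.

Stages form a class in NP. Let $\Theta$ be the universal sentence given by Fagin's theorem.

The sentence $\Psi$ also has a binary relation, written $x\in D_e$, and functions $\mathit{add}$ and $\mathit{pad}$. It has the auxiliary symbols of $\Theta$, each with an extra first argument $e$. Besides the coding conventions, it states the following universal conditions.

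- $0,1\notin X$, and the source relations lie within $X$. Always $0\in D_e$, and $D_e=\{0\}$ for $e\in X\cup\{0,1\}$.
- If $a\in X\setminus D_e$, then $D_{\mathit{add}(e,a)}=D_e\cup\{a\}$. Otherwise $\mathit{add}(e,a)=e$.
- If $\mathit{Done}(e)$, then $\mathit{pad}(e)=e$. Otherwise $\mathit{pad}(e)\notin X\cup D_e$ and $D_{\mathit{pad}(e)}=D_e\cup\{\mathit{pad}(e)\}$.
- The values in $J_e$, and all values of the auxiliary functions with first argument $e$, lie in $D_e$.
- $\Theta$ holds on $D_e$, using the restrictions of $X$ and of the source relations, the symbols indexed by $e$, and the flag $\mathit{Done}(e)$.

Thus every finite $D_e$ carries a stage.

For (1), let $Y\subseteq X$ have at most $n$ elements. Let $G$ be the closure of $Y\cup\{0,1\}$ under $\mathit{pad}$ and the maps $\mathit{add}(\cdot,a)$ with $a\in Y$. By induction, each $e\in G$ has a finite $D_e\subseteq G$ with $D_e\cap X\subseteq Y$. A step that changes $e$ enlarges $D_e$, so its result is outside $X$. Hence $G\cap X=Y$, and $G$ is a subalgebra.

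A padding step changes $e$ only if $|D_e\setminus X|<\tau(n)$. So any sequence of steps changes its element at most $n+\tau(n)$ times. This bounds $|G|$.

For (2), let $w_n$ start from $0$, add $x_1,\dots,x_n$, and then pad $\tau(n)$ times. The resulting $e$ has $D_e\cap X=\{a_1,\dots,a_n\}$. Either padding stopped because the flag was on, or $|D_e\setminus X|>\tau(n)$, which forces it to be on.

For (3), start with $\mathrm{dom}(I)$ and two new elements $0,1$. For each element $e$ created, choose a stage on $D_e$ with the prescribed source part, and expand it to a model of $\Theta$. Give its functions the value $0$ on other arguments. Such a stage exists because subinstances of $I$ have solutions, and an output written in $m$ steps has at most $m$ values. Create a new element whenever $\mathit{add}(e,a)$ or $\mathit{pad}(e)$ must differ from $e$. By the bound above, this process stops.

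If $\mathit{Done}(e)$ holds, then $J_e$ is a universal solution for a subinstance of $I$, and its new values lie outside $X$. Since $J$ is a solution for that subinstance, $h_e$ exists. $\Box$

**Lemma 7.3.** *A model of $E_\Psi$ generated by finitely many elements $c$ with $\chi_X(c)=1$ is finite.*

*Proof.* By Birkhoff's subdirect representation theorem [3, Chapter II], every algebra embeds in a product of indecomposable quotients of itself. By Lemmas 5.3 and 7.2(1), these quotients have bounded size, since the switch generates no new elements. A finitely generated algebra in a finite vocabulary has only finitely many congruences of bounded index. So the model embeds in a finite product of finite algebras. $\Box$

*Proof of Theorem 7.1.* It remains to prove (b). Take $\Phi$ from Lemma 5.4. A solution for a nonempty $I$ under $\mathcal M_1$ will encode the following data.

- A copy $I'\supseteq I$ of the source and a set $V\supseteq\mathrm{dom}(I)$.
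- A model $C$ of $E_\Psi$ and a map $\iota:V\to C$. We require $\chi_X(\iota a)=1$ for $a\in V$, and $\chi_R(\iota\bar a)=1$ for each fact $R(\bar a)$ of $I'$ over $V$.
- A set $B\subseteq C$ containing $0$.
- For each $b\in B$, a model $A_b$ of $E_\Phi$ and a map $j_b:V\to A_b$ with $\chi_R(j_b\bar a)=1$ for the same facts. The algebra $A_0$ has one element.
- For each $b\in B$ and each $e\in C$ with $\chi_{\mathit{Done}}(e)=1$, a function $o=o_{e,b}$ from $C\times A_b$ to values such that

$$o(\iota a,j_ba)=a\quad\text{for }a\in V,\tag{7.1}$$
$$o(u,v)=o(s(b,0,u,0),v),\tag{7.2}$$
$$o(u,v)=o(u',v')\ \Longrightarrow\ v=v'\ \text{ and }\ s(u,u',b,1)\in B.\tag{7.3}$$

These requirements are tgds and egds. The st-tgds fill $I'$ and $V$. Each function is represented by its graph, with $e$ and $b$ as extra arguments where needed. The graph has a key, a tgd that supplies a value at each point of the domain, and, where appropriate, a full tgd that places this value in the codomain. For the constants of $C$, the premise of the existence tgd is $V(x)$. The remaining conditions become egds or full tgds when the values of subterms are named by graph atoms in the premise.

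The full st-tgds of $\mathcal M_2$ say the following, for all $e,b$ as above and all $T\in\mathbf T$:
$$s(b,0,\chi_T(e,\bar u),1)=1\text{ in }C\ \text{ and }\ \chi_T(\bar v)=1\text{ in }A_b\ \Longrightarrow\ T(o(u_1,v_1),\dots,o(u_k,v_k)).\tag{7.4}$$
For $I=\emptyset$, the chase does nothing, and both mappings accept every target. So let $\mathrm{dom}(I)=\{a_1,\dots,a_n\}$ with $n\ge1$.

*Every solution is accepted.* Let $(I,J)\in\mathcal M$. Take $I'=I$ and $V=\mathrm{dom}(I)$. Take $C$ from Lemma 7.2(3), and put $B=\{0,1\}$. Let $A_1$ be a finite model of $\Phi$ that defines $(I,J)$. Expand both models by the switch, and let $\iota$ and $j_1$ be inclusions. Set $o_{e,0}(u,v)=h_e(u)$ and $o_{e,1}(u,v)=v$. Then (7.1)–(7.4) hold.

*Only solutions are accepted.* Take a finite intermediate instance for $(I,J)$. By Lemma 5.3, write $C=\prod_pC_p$ with each $C_p$ a model of $\Psi$ expanded by the switch. Put $e=w_n(\iota a_1,\dots,\iota a_n)$. By Lemma 7.2(2), $\chi_{\mathit{Done}}(e)=1$. Moreover, each factor gives a pair $(I_p,J_{e_p})\in\mathcal M$ such that $a\mapsto(\iota a)_p$ maps $I$ into $I_p$.

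Choose $b\in B$ for which $Z=\{p:b_p=0\}$ is minimal. The element $s(u,u',b,1)$ vanishes exactly at those $p\in Z$ with $u_p=u'_p$. By (7.3) and minimality, $o(u,v)=o(u',v')$ implies that $v=v'$ and that $u,u'$ agree on $Z$. The converse follows from (7.2). So $o$ induces an injection on $\prod_{p\in Z}C_p\times A_b$.

As in the proof of Theorem 5.1, $(I_{A_b},J_{A_b})\in\mathcal M$. Hence
$$\Bigl(\prod_{p\in Z}I_p\times I_{A_b},\ \ \prod_{p\in Z}J_{e_p}\times J_{A_b}\Bigr)\in\mathcal M .$$
Rename this pair by the injection. Its source then contains $I$ by (7.1), and its target is contained in $J$ by (7.4). Monotonicity gives $(I,J)\in\mathcal M$.

*The chase terminates.* Suppose that $K_0,K_1,\dots$ is an infinite fair, egd-first sequence. Each value $x$ is replaced only finitely often, so it has a final representative $r(x)$. Let $K=\bigcup_ir(K_i)$. Every fact of $K$ lies in all $K_i$ from some point on. By fairness, $K$ satisfies the dependencies. It maps into every solution by a homomorphism that fixes $\mathrm{dom}(I)$.

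We show that $K$ is finite. In $K$ we have $I'=I$ and $V=\mathrm{dom}(I)$. By induction on the steps, $C$ is generated by $\iota(V)$. So $C$ is finite by Lemma 7.3. As above, some $e$ has $\chi_{\mathit{Done}}(e)=1$, and (7.1) for $b=0$ shows that $\iota$ is injective.

Form a solution $K^*$ with the same $I'$, $V$, $C$ and $\iota$, but with $B=\{0\}$. Let $o_{e,0}(u,v)=h(u)$, where $h$ is an injection on $C$ with $h(\iota a)=a$. Condition (7.3) holds because $s(u,u,0,1)=0$.

The homomorphism from $K$ to $K^*$ fixes the generators of $C$, and therefore fixes $C$ pointwise. So $B=\{0\}$ in $K$ as well. All the functions encoded in $K$ now have finite domains. Every null was introduced as a value of one of them, so $K$ is finite.

Egd steps reduce the number of values, so the sequence contains infinitely many tgd steps. Hence there is an $i$ with $K\subseteq K_i$ such that $K_i$ satisfies all egds. Let $r_i(x)$ be the representative of $x$ at that time. We show that $r_i=r$ on the values created so far, by induction on their order of creation.

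This is clear for the values of $I$. A null $y$ is created in a graph fact $G(\bar x,y)$ with older arguments $\bar x$. By induction, $G(r(\bar x),r_i(y))$ and $G(r(\bar x),r(y))$ both lie in $K_i$. The key gives $r_i(y)=r(y)$.

Thus $K_i=r(K_i)\subseteq K$, and so $K_i=K$. But then no step applies to $K_i$, a contradiction. $\Box$

## 8. Concluding Remarks

Over finite instances, we have described the compositions of mappings with arbitrary target tgds and egds, both by a second-order language and by closure properties. Ranked intermediate tgds give exactly the language of Arenas, Fagin and Nash. Admitting inert tgds as well gives all the enumerable, product-closed mappings that are monotone relative to their final constraints. A fast chase for each separate mapping therefore places no computable bound on the difficulty of their composition.

Two questions remain open. We have not characterized the SO-standard mappings themselves by closure properties. We also do not know how to extend Theorem 7.1 to arbitrary final target constraints.
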